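# Hard-Floor Bregman–Gromov–Wasserstein Clustering: Motion by Squared Curvature and Escape from Start-Lock

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman–Gromov–Wasserstein (BGW) clustering alternates a prototype update with entropic mirror descent on a transport plan whose entries are kept above a small floor. We determine the trajectory of this solver for the quadratic loss on heat kernels of a weighted manifold. As the heat time $h$ vanishes, cluster boundaries move with speed proportional to the *signed square* of their ratio-cut force. For two clusters, we prove subsequential convergence to a viscosity solution, for all time and through singularities, with a forcing determined by the limiting objective value. For any number of clusters and sufficiently small floors, we prove an $O(\sqrt h)$ error bound along smooth nondegenerate flows. A relative floor $r$ affects only the clock: one unit of geometric time takes order $h^{-3/2}\log(1/r)$ iterations. Every smooth noncritical two-cluster start is left on that time scale. Without the floor, it stays locked for exponentially many iterations.

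## 1 Introduction

Gromov–Wasserstein (GW) partitioners cluster a graph by coupling it to a small target graph (Xu et al., 2019; Chowdhury & Needham, 2021; Vincent-Cuaz et al., 2022). The BGW method of Anonymous (2027) also learns the target relation. Its solver imposes a positive *hard floor* on the plan. That work proves convergence to a critical point, and shows that the floor has a small effect over a fixed number of iterations. Its experiments find *start-lock*: the output concentrates around a solution that depends on the initialization, sometimes with no objective barrier between the solutions.

These results leave open which path the partition follows, how quickly it moves, and whether the floor matters over long runs. We answer these questions for the quadratic loss when the graph resolves a manifold. The floor limits how much evidence a node can store. An approaching boundary must erase that evidence before the node changes label, and the resulting delay makes the speed quadratic in the force.

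The contributions are as follows.

1. We identify the limit of the two-cluster solver, with learned masses and prototypes, for all time and from every smooth start (Theorem 1).
2. We prove convergence of the labels and the objective at rate $\sqrt h$ for $K$ clusters, along smooth flows with nonvanishing force (Theorem 2).
3. We show that the floor separates polynomial escape from exponentially long start-lock (Corollary 1).

## 2 Hard-Floor BGW on a Weighted Manifold

### 2.1 Graph and objective

Let $X$ be a closed connected Riemannian manifold of dimension $n\ge2$. Let $\mu$ be a probability measure with smooth positive density, $\Delta_\mu$ its weighted Laplacian, and $P_h=e^{h\Delta_\mu}$ the heat semigroup, with kernel $p_h$. Integrals and inner products are taken against $\mu$. Put $\zeta=\sqrt{h/\pi}$.

The $N$ nodes are cells that partition $X$, each of mass $1/N$ and diameter at most $h^2$. We identify vectors with functions that are constant on cells. The relation $D$ acts by $(\mathcal Dv)_i=N^{-1}\sum_jD_{ij}v_j$. We assume that $D$ is symmetric, entrywise nonnegative and positive semidefinite, and that

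$$\mathcal D1=1,\qquad \|\mathcal Dv-P_hv\|_\infty\le Ch^{3/2}\|v\|_\infty. \tag{1}$$

Cell averages of $p_h$ satisfy these assumptions, because $\|\nabla P_hv\|_\infty\le Ch^{-1/2}\|v\|_\infty$. So does the rescaled graph heat kernel of a sufficiently fine periodic grid.

Write the transport plan as $\rho_{ik}/N$, so that $\sum_k\rho_k=1$, and let $s_k=\int\rho_k$. We use the diagonal prototype model of Anonymous (2027), with quadratic generator and $\lambda=0$. Up to a constant, its loss is

$$\Psi(\rho,d)=\sum_k\Big(\tfrac12d_k^2s_k^2-d_k\langle\rho_k,\mathcal D\rho_k\rangle\Big).$$

Set $\operatorname{cut}(\rho_k)=\langle\rho_k,\mathcal D(1-\rho_k)\rangle$ and $c_k=\operatorname{cut}(\rho_k)/s_k\in[0,1]$. The exact prototype update is $d_k=(1-c_k)/s_k$. After this update $\Psi=-K/2+\zeta\mathcal R$, where

$$\mathcal R=\zeta^{-1}\sum_k\big(c_k-\tfrac12c_k^2\big)$$

is the *normalized objective*.

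### 2.2 Truncated mirror descent step

We take one mirror step of size $\eta$ per prototype update. With floor $\tau=r/N$ on the plan, the step is

$$\rho_k^{j+1}=\max\{r,\ \Gamma^j\rho_k^je^{\eta\sigma_k^j}\},\qquad \sigma_k=d_k(2\mathcal D\rho_k-1+c_k), \tag{2}$$

where the factor $\Gamma^j$ normalizes each row. Labels are row-wise maxima. Define

$$M=\log(1/r-1),\qquad \Delta t=\frac{\eta h\zeta}{2M},\qquad t_j=j\Delta t, \tag{3}$$

and extend the iterates as constants on $[t_j,t_{j+1})$.

A *regular partition* $E=(E_1,\dots,E_K)$ consists of nonempty open phases separated by finitely many disjoint, closed, connected, smooth hypersurfaces. Each of these *interfaces* has two different phases on its two sides. The solver starts from a regular partition $E(0)$. Each cell is assigned to a phase that it meets, and its other entries equal $r$.

### 2.3 Ratio cut and squared-curvature flow

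Let $\operatorname{Per}$ denote weighted perimeter. The ratio cut is $\operatorname{RC}(E)=\sum_k\operatorname{Per}(E_k)/\mu(E_k)$. On an interface between $E_k$ and $E_l$, let $\nu$ be the outer normal of $E_k$, $H=\operatorname{div}_\mu\nu$ the weighted mean curvature, and $V$ the velocity along $\nu$. Put

$$\omega=\frac1{\mu(E_k)}+\frac1{\mu(E_l)},\qquad f=\frac1\omega\left(\frac{\operatorname{Per}(E_k)}{\mu(E_k)^2}-\frac{\operatorname{Per}(E_l)}{\mu(E_l)^2}\right),\qquad F=-H+f.$$

The first variation of $\operatorname{RC}$ is $-\int\omega FV$, summed over the interfaces, so $F$ is the ratio-cut force. The limiting law is

$$V=\omega\,W(-H+f),\qquad W(z)=z|z|. \tag{4}$$

For $K=2$ and $s=\mu(E_1)$, we have $\omega=1/(s(1-s))$ and $f=\operatorname{RC}(E)(1-2s)$.

The following heuristic explains the square. At signed distance $h\xi$ from an interface, the normalized log-odds $U=\log(\rho_k/\rho_l)/(2M)$ obey $h\,\partial_tU\approx\omega(\xi+F)$. The floor confines $U$ to $[-\frac12,\frac12]$. If $F>0$, a node leaves $-\frac12$ at $\xi=-F$ and must reach $0$ at $\xi=0$. Hence $\omega F^2/(2V)=\frac12$.

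## 3 Convergence to Squared-Curvature Flow

### 3.1 Global convergence for two clusters

Equation (4) degenerates at $F=0$ and can form singularities. We use a set-theoretic form of viscosity solution, following the approach of Barles & Souganidis (1998).

**Definition 1.** Let $\omega(t)>0$ be continuous, and let $f(t)$ be bounded with lower semicontinuous envelope $f_*$. A relatively open set $O\subset X\times[0,\infty)$ is a *superflow* for $(\omega,f)$ if the following holds. Suppose $(x_0,t_0)\notin O$ and $t_0>0$. Let $\psi$ be smooth, with $\psi=0$ and $\nabla\psi\ne0$ at that point, and with $\{\psi>0,\ t<t_0\}\subset O$ nearby. Then the boundary of $\{\psi>0\}$ satisfies

$$V\ge\omega W(-H+f_*)\quad\text{at }(x_0,t_0).$$

A family $(E_1(t),E_2(t))$ is a *viscosity solution* if there are superflows $O_1$ for $(\omega,f)$ and $O_2$ for $(\omega,-f)$ such that $E_k(0)\times\{0\}\subset O_k$, and each time slice of $O_k$ lies in $E_k(t)$ up to a null set.

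**Theorem 1 (Global limit).** *Let $K=2$ and let $E(0)$ be regular. There is $\eta_0>0$ such that every sequence of runs with $h\to0$, $0<r\le h$ and $0<\eta\le\eta_0$ has a subsequence with the following properties.*

1. *The plans $\rho_k(t)$ converge in $L^1$, locally uniformly on $[0,\infty)$, to indicators of a partition $E(t)$. Moreover $\mu(E_1(t)\triangle E_1(t'))\le C|t-t'|^{1/3}$, and $s(t)=\mu(E_1(t))$ stays away from $0$ and $1$.*
2. *The objective $\mathcal R(t)$ converges pointwise to a nonincreasing function $R(t)\ge\operatorname{RC}(E(t))$, with equality at $t=0$.*
3. *The family $E(t)$ is a viscosity solution of*

$$V=\frac{W\big(-H+R(t)(1-2s(t))\big)}{s(t)(1-s(t))}.$$

The theorem requires no regularity of the limit and no sign condition on $F$. Its equation is exactly (4) whenever $R(t)=\operatorname{RC}(E(t))$, that is, whenever no perimeter disappears in the limit. The proof is in Appendix B.

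### 3.2 Convergence rate for $K$ clusters

For smooth nondegenerate flows and small floors, no perimeter disappears and no subsequence is needed.

**Theorem 2 (Rate).** *Let $K\ge2$. Let $E(t)$, $0\le t<T_*$, be a smooth family of regular partitions that solves (4), with $F\ne0$ on every interface. Fix $T<T_*$. There is $C$ such that the following holds for all small $h$, all $0<r\le e^{-1/h}$, all $0<\eta\le1$ and all $t_j\le T$.*

1. *Every point of $E_k(t_j)$ farther than $C\sqrt h$ from the interfaces has $\rho_k^j\ge1-Kh^2$.*
2. *$|\mathcal R(t_j)-\operatorname{RC}(E(t_j))|\le C\sqrt h$.*

The difficulty is that the learned prototypes feed the discrete perimeter back into the motion. An interface error of size $\sqrt h$ can change that perimeter by order one. Appendix C therefore confines the interface to a much thinner layer, around a surface that responds to the actual prototype values.

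## 4 Start-Lock and the Floor

**Corollary 1 (Escape and lock).** *Let $K=2$, let $E(0)$ be regular with $F\not\equiv0$, and let $0<\eta\le\eta_0$. There are $c,C,t_*>0$ such that the following holds for all small $h$.*

1. *With any floor $0<r\le h$, at least $cN$ nodes have a label different from their initial one at iteration*
$$J=\big\lfloor 2\sqrt\pi\,t_*\,\eta^{-1}h^{-3/2}\log(1/r-1)\big\rfloor.$$
2. *With no floor, and any initial off-label weight $\alpha\in(0,h]$, every point relabeled at iteration $j$ lies within $C\sqrt h\,(1+\log j)$ of the initial interface.*

For example, fix $\eta$ and take $\alpha=r=h^{10}$, so that both runs have the same start. The hard-floor run relabels a positive fraction of the graph in $O(h^{-3/2}\log(1/h))$ iterations. The softmax run needs $\exp(\Omega(h^{-1/2}))$ iterations to do so. Thus the two solvers, which are close over fixed horizons, separate by order one within polynomially many iterations. The lock occurs even though the ratio cut has a descent direction at $E(0)$. The proof is in Appendix D.

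## 5 Related Work and Discussion

Convergence results for GW solvers establish stationarity (Anonymous, 2027; Beier & Eckstein, 2026; Liang & Yang, 2026). Statistical guarantees such as those of Queric et al. (2026) concern minimizers. Chowdhury & Needham (2021) relate two-way GW partitioning at large heat time to the Fiedler partition. Our results describe the iterates at small heat time.

The closest analytic work concerns the thresholding scheme of Merriman et al. (1992), whose limit is mean curvature flow (Evans, 1993; Barles & Georgelin, 1995). Laux & Lelmi (2022) prove this for two-class data clustering. Laux & Otto (2016) and Krämer (2025) obtain multiphase limits conditionally on convergence of the energies. Those schemes have no memory, and their speed is affine in the curvature. Grzhibovskis & Heintz (2005) design thresholding rules for nonlinear functions of curvature. Here the nonlinearity arises from the floor. Our compactness proof uses the thresholding dissipation of Esedoḡlu & Otto (2015), in the manner of Laux & Otto, on auxiliary enclosing sets.

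Keeping multiplicative weights away from zero is a known way to let them track a moving target (Herbster & Warmuth, 2001). Anagnostides et al. (2026) use accumulated payoffs to prove exponential lower bounds in constructed potential games, and Corollary 1(2) uses the same inertia. Hwang et al. (2013) study fronts in spatial evolutionary games. The new point here is the geometric law produced by truncation.

## 6 Conclusion

In the small-heat-time limit, hard-floor BGW moves cluster boundaries by a squared-curvature law. The learned prototypes supply the ratio-cut forcing. The presence of a floor determines the law, and its size determines the clock.

The results assume the quadratic generator, $\lambda=0$ and the approximation (1). They do not cover the KL-generator benchmarks of Anonymous (2027). Triple junctions remain open, as does the equality $R=\operatorname{RC}(E)$ outside the setting of Theorem 2.

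# Appendix

Appendix A contains the shared estimates. Appendices B and C prove the two theorems independently, and Appendix D proves the corollary. Throughout, $h$ is small and $\ell=\log(1/h)$. Constants do not depend on $h,r,\eta,N$ or the iteration.

## A Shared Lemmas

### A.1 Proof setting and notation

For two phases $k,l$, write

$$v=\rho_k-\rho_l,\qquad u=\log\frac{\rho_k}{\rho_l},\qquad U=\frac u{2M}\in[-\tfrac12,\tfrac12].$$

At iteration $j$, put

$$a_j=d_k+d_l,\qquad f_j=\frac{d_kc_k-d_lc_l}{\zeta a_j},\qquad w_j=\frac{\sigma_k-\sigma_l}{\zeta a_j}.$$

Before truncation, a step adds $a_jw_j\Delta t/h$ to $U$.

We use three consequences of the standard Gaussian heat-kernel bounds on a closed weighted manifold.

- The mass of $p_h(x,\cdot)$ outside $B_x:=B(x,\sqrt h\,\ell)$ is $O(h^2)$.
- The mass outside $B(x,C\sqrt h)$ is at most $1/8$ for large $C$.
- For some fixed integer $m$, $|\nabla_xp_h|\le Ch^{-1/2}p_{mh}$.

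### A.2 Heat flow near an interface

Let $G$ range over open sets whose boundaries have uniformly bounded derivatives and a tubular neighborhood of fixed width. Let $\phi$ be smooth, equal to the signed distance in that tube, positive in $G$, and bounded away from zero outside the tube. For $x$ in the tube, $H(x)$ denotes the curvature at the nearest boundary point.

**Lemma 1.** *The following hold uniformly in $G$.*

*(a) $P_h\operatorname{sgn}\phi=\operatorname{erf}(\phi/2\sqrt h)+O(\sqrt h\,e^{-\phi^2/8h}+h^{3/2})$.*

*(b) Let $Z$ lie in a fixed bounded interval and let $|\beta|\le\ell^3$. If $x$ is in the tube and $\phi(x)/h-\beta\ge Z$, then*

$$\zeta^{-1}P_h\operatorname{sgn}(\phi-h\beta)(x)\ge Z-H(x)-Ch(1+|\beta|).$$

*The same holds with both inequalities and the sign of the error reversed.*

*(c) If $0\le\rho\le1$ and $|\rho-\chi_G|\le Ch$ outside $\{|\phi|\le h\ell^3\}$, then*

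$$\zeta^{-1}\langle\rho,P_h(1-\rho)\rangle=\operatorname{Per}(G)+O(\sqrt h).$$

*Proof.* **Step 1 (approximate heat solution).** Set

$$b=-\tfrac12\langle\nabla\phi,\nabla\Delta_\mu\phi\rangle,\qquad \psi_t=\phi+t(\Delta_\mu\phi+b\phi),\qquad z=\frac{\psi_t}{2\sqrt t}.$$

Direct differentiation gives

$$(\partial_t-\Delta_\mu)\operatorname{erf}z=\operatorname{erf}'(z)\left[\frac{\partial_t\psi_t-\Delta_\mu\psi_t}{2\sqrt t}+\frac{z(|\nabla\psi_t|^2-1)}{2t}\right].$$

In the tube, the two terms in brackets are $bz+O(\sqrt t)$ and $-bz+O(\sqrt t(1+z^2))$. Outside the tube, $z^2\ge c/t$. The residual is therefore $O(\sqrt t)$ everywhere, and Duhamel's formula gives

$$P_h\operatorname{sgn}\phi=\operatorname{erf}(\psi_h/2\sqrt h)+O(h^{3/2}). \tag{5}$$

This proves (a).

**Step 2 (linear bound).** Apply (5) to $\phi-h\beta$ and put $\xi=\phi(x)/h-\beta$. Since $\Delta_\mu\phi=-H+O(|\phi|)$,

$$\psi_h(x)/h\ge\xi-H(x)-Ch(|\xi|+|\beta|).$$

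The right side increases with $\xi$, so we may replace $\xi$ by $Z$. Now use monotonicity of $\operatorname{erf}$, and $\zeta^{-1}\operatorname{erf}(\sqrt h\,y/2)=y+O(h)$ for bounded $y$. This proves (b). The reverse bound follows by taking complements.

**Step 3 (heat content).** By (a) and the coarea formula,

$$\langle\chi_G,P_h(1-\chi_G)\rangle=\tfrac14\int(1-\operatorname{sgn}\phi\;P_h\operatorname{sgn}\phi)=\zeta\operatorname{Per}(G)+O(h).$$

Adding $g=\rho-\chi_G$ changes the left side by $-\langle g,P_h\operatorname{sgn}\phi\rangle-\langle g,P_hg\rangle$. The layer $A=\{|\phi|\le h\ell^3\}$ has measure $O(h\ell^3)$. By (a), applied also to $\phi\pm h\ell^3$, both $P_h\operatorname{sgn}\phi$ and $P_h\chi_A$ are $O(\sqrt h\,\ell^3)$ on $A$. The change is thus $O(h+h^{3/2}\ell^6)$, which proves (c). ∎

## B Global Convergence

Here $K=2$ and $\rho=\rho_1$. The update is exactly

$$U^{j+1}=\operatorname{clip}_{[-1/2,1/2]}\big(U^j+a_jw_j\Delta t/h\big),\qquad w_j=\zeta^{-1}\mathcal Dv^j+f_j. \tag{6}$$

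### B.1 Descent and cluster masses

**Lemma 2.** *There is $s_*>0$ such that the following holds for $\eta\le\eta_0:=s_*^2$. The objective $\mathcal R$ is nonincreasing, and every iterate satisfies*

$$s_k\ge s_*,\qquad \operatorname{cut}(\rho)\le C\sqrt h,\qquad \|\nabla P_h\rho\|_1\le C,\qquad \|\rho-P_h\rho\|_1\le C\sqrt h.$$

*Moreover $2\le a_j\le\bar a:=2/s_*$, and*

$$a_j=\frac1{s_1s_2}+O(\sqrt h),\qquad f_j=\mathcal R\,(1-2s_1)+O(\sqrt h). \tag{7}$$

*The same holds with no floor and initial off-label weight $\alpha\in(0,h]$.*

*Proof.* **Step 1 (bounds on a sublevel set).** Lemma 1(c) and (1) give $\mathcal R(0)\to\operatorname{RC}(E(0))$. Suppose a plan has $\mathcal R\le\operatorname{RC}(E(0))+1$. Then $c_k\le C\sqrt h$. Since $|y-y'|\le y(1-y')+y'(1-y)$ on $[0,1]^2$, (1) gives

$$\iint p_h(x,x')|\rho_k(x)-\rho_k(x')|\le C\sqrt h\,s_k.$$

This bounds $\|\rho_k-P_h\rho_k\|_1$. By the semigroup property and the triangle inequality, replacing $p_h$ by $p_{mh}$ costs at most a factor $m$. Since $\int\nabla_xp_h(x,\cdot)=0$, the gradient bound gives $\|\nabla P_h\rho_k\|_1\le Cs_k$. The Hölder and Sobolev inequalities now yield

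$$s_k/2\le\langle\rho_k,P_h\rho_k\rangle\le\|\rho_k\|_n\|P_h\rho_k\|_{n/(n-1)}\le Cs_k^{1+1/n}.$$

Hence $s_k\ge s_*$. Positive semidefiniteness and $\mathcal D1=1$ give $d_k\ge1$, while $d_k\le1/s_k$ by definition. Substitution gives (7).

**Step 2 (descent).** Let $g_k=\rho_k^{j+1}-\rho_k^j$. Optimality of the mirror step and Pinsker's inequality give

$$\sum_k\langle\sigma_k,g_k\rangle\ge\frac1{2\eta}\sum_k\|g_k\|_2^2.$$

At fixed $d$, the quadratic remainder of $\Psi$ is at most $\frac12s_*^{-2}\sum_k\|g_k\|_2^2$. So the mirror step does not increase $\Psi$, and neither does the prototype update. Induction completes the proof. ∎

### B.2 Continuity in time

**Lemma 3.** $\|\rho^j-\rho^{j'}\|_1\le C(|t_j-t_{j'}|+h)^{1/3}$.

*Proof.* **Step 1 (most nodes are saturated).** Let $A_j=\{|U^j|<\frac12\}$. Since $\int(1-v\mathcal Dv)=4\operatorname{cut}(\rho)$, the set where $\operatorname{sgn}(u^j)\mathcal Dv^j<\frac12$ has measure $O(\sqrt h)$. Outside this set, a step either saturates $|u|$ at $M$ or increases it by at least $\eta/2$. Inside it, $|u|$ decreases by at most $C\eta$. Thus

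$$\int|u^{j+1}|-\int|u^j|\ge\tfrac\eta2\,\mu(A_{j+1})-C\eta\sqrt h.$$

Sum over $\lfloor h/\Delta t\rfloor\ge cM/(\eta\sqrt h)$ steps and use $|u|\le M$. Every time interval of length $2h$ then contains an index $j_0$ with $\mu(A_{j_0})\le C\sqrt h$. Call such an index *good*. The index $0$ is good.

**Step 2 (enclosing sets).** Fix a good index $j_0$ and a duration $T\in[h,1]$. Put $\Lambda=T^{-1/3}$, and choose a constant $\bar f\ge\sup_j|f_j|+4$. For a union of cells $G$, define

$$w_G=\zeta^{-1}\mathcal D(2\chi_G-1)+\bar f,\qquad \mathcal E(G)=\zeta^{-1}\operatorname{cut}(\chi_G)-\bar f\mu(G).$$

If $S$ is disjoint from $G$, then

$$\mathcal E(G\cup S)=\mathcal E(G)-\int_Sw_G-\zeta^{-1}\langle\chi_S,\mathcal D\chi_S\rangle. \tag{8}$$

To *close* a set, repeatedly add an outside cell on which its current field $w_G$ exceeds $\Lambda$, until none remains. Let $G_0$ be the result of closing $G_{\rm in}=\{U^{j_0}>-\frac12\}$. Given $G_i$, put $S_i=\{w_{G_i}>0\}\setminus G_i$, and obtain $G_{i+1}$ by closing $G_i\cup S_i$.

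Goodness gives $\|\chi_{G_{\rm in}}-\rho^{j_0}\|_1\le C\sqrt h$, so $\mathcal E(G_{\rm in})\le C$. Also $\mathcal E\ge-\bar f$. Therefore (8) shows that

$$\operatorname{cut}(\chi_{G_i})\le C\sqrt h,\qquad \sum_i\langle\chi_{S_i},\mathcal D\chi_{S_i}\rangle\le C\sqrt h, \tag{9}$$

and that all cells added by closing have total measure at most $C/\Lambda$.

**Step 3 (comparison).** Divide the iterations after $j_0$ into windows of $\lfloor h/(4\bar a\Lambda\Delta t)\rfloor\ge1$ steps. Suppose $U=-\frac12$ outside $G_i$ at the start of window $i$.

As long as $U\le-\frac14$ outside $G_i$, we have $v\le2\chi_{G_i}-1+2e^{-M/2}$. Since $r\le h$, this implies $w_j\le w_{G_i}$. Outside $G_i$ that field is at most $\Lambda$, so $U\le-\frac14$ persists throughout the window. Outside $G_{i+1}$ it is nonpositive, so $U$ stays at $-\frac12$. The supposition therefore holds for every $i$, by induction.

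**Step 4 (volume).** Consider $A=G_{i+q}\setminus G_i$, and let $A'$ be the part of $A$ added by closing. The triangle inequality gives $\operatorname{cut}(\chi_A)\le\operatorname{cut}(\chi_{G_{i+q}})+\operatorname{cut}(\chi_{G_i})$. By positive semidefiniteness,

$$\mu(A)=\operatorname{cut}(\chi_A)+\langle\chi_A,\mathcal D\chi_A\rangle\le C\sqrt h+2\mu(A')+2q\sum_{i'=i}^{i+q-1}\langle\chi_{S_{i'}},\mathcal D\chi_{S_{i'}}\rangle.$$

The duration $T$ is covered by $I\le CT\Lambda/h$ windows. Sum over blocks of $q=\lceil\sqrt I\rceil$ windows and use (9):

$$\mu(G_I\setminus G_{\rm in})\le C\sqrt{Ih}+C/\Lambda\le CT^{1/3}.$$

Hence $\int(\rho^j-\rho^{j_0})_+\le CT^{1/3}$ for $0\le t_j-t_{j_0}\le T$. Exchanging the phases bounds the negative part. Finally, compare both given indices with a good index at most $2h$ before the earlier one. ∎

### B.3 Traveling barriers

For $p\ne0$, let $[\xi_-,\xi_+]$ be the interval around $0$ on which

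$$\mathcal U_p(\xi)=\frac{\xi^2/2+p\xi}{W(p)}$$

increases from $-\frac12$ to $\frac12$. Extend $\mathcal U_p$ by constants outside this interval. We have $\xi_-=-p$ if $p>0$, and $\xi_+=-p$ if $p<0$. In both cases $\xi_++p\ge0$.

**Lemma 4.** *Let $\phi(\cdot,t)$ correspond, as in Appendix A.2, to a fixed smooth family of sets. Fix $p\ne0$ and $\gamma>0$. Suppose that during $[t_j,t_{j+1}]$ the boundary within a fixed distance of $x$ satisfies*

$$V\le a_jW(p),\qquad -H+f_j\ge p+\gamma.$$

*If $U^j\ge\mathcal U_p(\phi(\cdot,t_j)/h)$ on $B_x$, then $U^{j+1}(x)\ge\mathcal U_p(\phi(x,t_{j+1})/h)$.*

*Proof.* Write $\xi(t)=\phi(x,t)/h$, which changes by $o(1)$ during the step. There is nothing to prove if $\xi(t_{j+1})\le\xi_-$.

Fix $0<\beta<\min(\gamma/2,\xi_+)$. Since $v=\tanh(MU)$ and $M\to\infty$, there is $\epsilon=o(1)$ such that, on $B_x$,

$$v^j\ge(1-\epsilon)\operatorname{sgn}(\phi-h\beta)+\epsilon\operatorname{sgn}(\phi-h\xi_+)-2r.$$

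Apply Lemma 1, (1) and $r/\zeta\to0$. If $\xi(t_j)$ exceeds a large constant, then $w_j(x)\ge0$ and $U$ stays at $\frac12$. Otherwise

$$w_j(x)\ge\xi(t)+p+\gamma/4\quad\text{throughout the step}.$$

In this second case $\partial_t\phi$ equals $V$ at the nearest boundary point, so

$$\frac d{dt}\mathcal U_p(\xi(t))\le\frac{a_j}h\,(\xi(t)+p)\,\mathbf 1_{[\xi_-,\xi_+]}(\xi(t))\le\frac{a_jw_j(x)}h.$$

To justify the last inequality outside $[\xi_-,\xi_+]$, we check that $w_j(x)\ge0$ there. For $\xi(t)>\xi_+$ this follows from $\xi_++p\ge0$. The case $\xi(t)<\xi_-<\xi(t_{j+1})$ forces $p>0$, and then $\xi(t)+p=o(1)$. Integrate and use (6). ∎

### B.4 Proof of Theorem 1

**Step 1 (compactness).** By Lemma 2, the plans are within $O(\sqrt h)$ in $L^1$ of a bounded subset of $BV$. Lemma 3 and the Arzelà–Ascoli argument give locally uniform convergence along a subsequence. The limit is an indicator because $\int\rho(1-\rho)\le\operatorname{cut}(\rho)\to0$. This proves part 1.

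Helly's theorem gives the nonincreasing limit $R$. Laux & Lelmi (2021) prove that $\zeta^{-1}\langle\rho,P_h(1-\rho)\rangle$, on $[0,1]$-valued functions, Γ-converges in $L^1$ to the weighted perimeter. The lower bound in that statement, with (1), gives part 2.

**Step 2 (balls persist).** Let $O_1$ consist of the space-time points that have a neighborhood on which $U=\frac12$ for all small $h$ in the subsequence. Define $O_2$ using $U=-\frac12$. These sets are open, and their slices lie in $E_k(t)$ up to null sets. By symmetry we treat only $O_1$.

Suppose a small closed ball $\overline B(x,2b)$ lies in the slice of $O_1$ at time $t$, or lies in $E_1(0)$ with $t=0$. Apply Lemma 4 inductively to a concentric ball of initial radius $3b/2$, with $p$ very negative and a sufficiently large inward speed. It follows that $U=\frac12$ on $B(x,b)$ for a further time $c(b)>0$.

This has two consequences. First, $E_1(0)\times\{0\}\subset O_1$. Second, the local inclusion $\{\psi>0,\ t<t_0\}\subset O_1$ in Definition 1 extends to $t=t_0$.

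**Step 3 (viscosity inequality).** Suppose a test function violates the inequality at $(x_0,t_0)$. Choose $p\ne0$ such that $V<\omega W(p)$ and $p<-H+f_*$ there.

Subtract $\operatorname{dist}(x,x_0)^4+(t-t_0)^2$ from $\psi$, and let $\phi$ be the signed distance to the new zero set. This does not change $V$ or $H$ at the contact point. We extend the surface away from that point so that it bounds a smooth set. Locally,

$$\{\phi\ge0,\ t\le t_0\}\setminus\{(x_0,t_0)\}\subset O_1.$$

By (7), uniform convergence of the masses, and monotonicity of $\mathcal R$, the hypotheses of Lemma 4 hold near $(x_0,t_0)$ for small $h$. They also hold for $\phi+\epsilon$ when $\epsilon$ is small.

Take a small closed cylinder $Q$ around $(x_0,t_0)$, and let $Q'$ be the concentric open cylinder of half the size. By compactness, for some fixed $\epsilon>0$,

$$\{\phi\ge-2\epsilon,\ t\le t_0+\epsilon\}\cap(Q\setminus Q')\subset O_1.$$

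Hence $U\ge\mathcal U_p((\phi+\epsilon)/h)$ on $Q\setminus Q'$ up to time $t_0+\epsilon$. Lemma 4 propagates this inequality into $Q'$, one step at a time. So $U=\frac12$ on a fixed neighborhood of $(x_0,t_0)$, contradicting $(x_0,t_0)\notin O_1$. ∎

## C Convergence Rate

This appendix proves Theorem 2. Choose $\varrho>0$ so that the $10\varrho$-tubes of the interfaces are embedded and disjoint up to a time slightly beyond $T$.

Each construction below is made for every interface. Name its two phases $k,l$ so that $F>0$. Give the interface its own discrete and continuous clocks,

$$\theta_j=\Delta t\sum_{i<j}a_i,\qquad \vartheta(t)=\int_0^t\omega.$$

In the clock $\vartheta$, the interface solves $V=(-H+f(\theta))^2$. Define the forcing error by $e(\theta)=f_j-f(\theta_j)$ on $[\theta_j,\theta_{j+1})$, with $e=0$ for $\theta<0$. Put

$$\epsilon_j=\max_{\text{interfaces}}\big(|e(\theta_j)|+|a_j-\omega(t_j)|\big),\qquad S_j=\Delta t\sum_{i<j}\epsilon_i.$$

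Note that $\Delta t\le h^2$ and $M\ge1/(2h)$. Steps 1 and 2 assume $|e|\le\sqrt h\,\ell$ and use only past values of $e$. The induction in Step 3 justifies this assumption.

**Step 1 (the corrected surface).** For a normal graph of height $q$ over the reference interface, consider the residual $V-(-H+f+e)^2$. It is a smooth function of $(q,\nabla q,\nabla^2q,\partial_\theta q,e)$ that vanishes at zero. Its linearization is

$$\partial_\theta q-\mathcal L_\theta q-2Fe,$$

where $\mathcal L_\theta$ has smooth coefficients and its principal part is $2F$ times the surface Laplacian. Since $F\ge c>0$, this operator is uniformly parabolic.

Choose $q$ so that the linearization vanishes, with $q(0)=0$. The evolution operators are bounded on every Sobolev space. Duhamel's formula therefore gives, for every $m$,

$$\|q(\theta)\|_{C^m}\le C_m\int_0^\theta|e|,\qquad \|\partial_\theta q\|_{C^m}\le C_m\sqrt h\,\ell. \tag{10}$$

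Let $\phi(x,\theta)$ be the signed distance to this graph, positive on the side of phase $k$. Set $F^\circ(x,\theta)=-H(x,\theta)+f(\theta)$, using the curvature of the graph. In the tube, $F^\circ$ is uniformly Lipschitz and bounded between positive constants. The remaining residual is quadratic, so

$$\partial_\theta\phi=(F^\circ+e)^2+O(h\ell^2). \tag{11}$$

**Step 2 (the memory correction).** The error $e$ may oscillate on the time scale $h$, which is also the memory of a node. To account for this, let $g$ solve the renewal equation

$$g=\mathbf 1_{[0,1]}+\mathbf 1_{[0,1]}*g\quad\text{on }[0,\infty),$$

and put $\kappa=g-2$. Then $g(y)=e^y$ on $[0,1]$, and $g(y)=\int_{y-1}^yg$ for $y>1$.

For $y\ge1$, the integral $\int_0^1(1-z)g(y-z)\,dz$ has zero derivative, and it equals $1$ at $y=1$. It follows that

$$\kappa(y)=\int_0^1z\,\kappa(y-z)\,dz\qquad(y>1).$$

Since $\int_0^1z\,dz=\frac12$, the function $\kappa$ decays exponentially. So does $\kappa'(y)=\kappa(y)-\kappa(y-1)$.

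For $p$ in a compact subset of $(0,\infty)$, define

$$b_p(\theta)=\int_0^\infty\kappa(y)\,e(\theta-hy/p)\,dy,\qquad A_p(\theta)=\frac{2p}h\int_{-\infty}^\theta e+b_p(\theta).$$

The kernel $\kappa$ is piecewise $C^1$ with the decay just shown. After a change of variables, this shows that $b_p$ and its Lipschitz constant in $p$ are $O(\sqrt h\,\ell)$. Its Lipschitz constant in $\theta$ is $O(\ell/\sqrt h)$. The renewal equation gives the exact cancellation

$$\int_0^{1/p}\big[A_p(\theta-hy)-A_p(\theta)+e(\theta-hy)\big]\,dy=0. \tag{12}$$

Finally, put

$$\Xi(x,\theta)=\phi(x,\theta)/h+b_{F^\circ(x,\theta)}(\theta),\qquad \delta(\theta)=\ell^2e^{L\theta},$$

where $L$ is a large constant. The constants $c,C$ below do not depend on $L$, and $h$ is chosen small after $L$.

**Step 3 (the induction and its consequences).** We prove the following for all $t_j\le T$.

- **(H1)** For each phase $m$, $\rho_m^j\le h^2$ at distance at least $\varrho/2$ from $E_m(t_j)$.
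- **(H2)** Where $|\phi(x,\theta_j)|\le\varrho$, the inequality $\pm\Xi(x,\theta_j)\ge\delta(\theta_j)$ implies $\pm U^j(x)\ge h\ell^2$.
- **(H3)** $\epsilon_j\le\sqrt h\,\ell$.

(H1) and (H2) hold at $j=0$. Suppose they hold through index $j$, and that (H3) holds before $j$. Let $\widetilde E^j$ be the partition bounded by the corrected surfaces, each taken at its own time $\theta_j$. We have $|\theta_j-\vartheta(t_j)|\le S_j+Ch^2$. By (10), the interfaces of $\widetilde E^j$ are within $C(S_j+h^2)$ of those of $E(t_j)$ in $C^2$.

The inequality $U\ge h\ell^2$ implies $\rho_l\le h^2$. So (H1) and (H2) give

$$\rho_m^j\le h^2\quad\text{at distance greater than }h\ell^3\text{ from }\widetilde E_m^j. \tag{13}$$

By Lemma 1(c) and (1),

$$s_m=\mu(\widetilde E^j_m)+O(h\ell^3),\qquad \zeta^{-1}c_m=\frac{\operatorname{Per}(\widetilde E_m^j)}{\mu(\widetilde E_m^j)}+O(\sqrt h). \tag{14}$$

Substituting into the definitions of $a_j$ and $f_j$ yields $\epsilon_j\le C(S_j+\sqrt h)$. The discrete Grönwall inequality gives $\epsilon_j+S_j\le C\sqrt h$, which proves (H3). Together with (13) and (14), it also gives both conclusions of the theorem at index $j$.

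We record one more consequence. If $|\phi(x,\theta_j)|\le2\varrho$, every third phase has weight at most $h^2$ on $B_x$. Thus $w_j(x)=\zeta^{-1}P_hv^j(x)+f_j+O(h)$. On $B_x$, the correction $b_{F^\circ}$ varies by $O(h\ell^2)$. Hence, on $B_x$,

$$v^j\ge\operatorname{sgn}(\phi-h\beta)-Ch^2,\qquad \beta=\delta-b_{F^\circ(x,\theta_j)}+Ch\ell^2.$$

Lemma 1(b) and the symmetric argument give, for bounded $Z$ and at $(x,\theta_j)$,

$$\begin{aligned}\Xi-\delta\ge Z&\ \Longrightarrow\ w_j\ge Z+F^\circ+e-Ch\delta,\\ \Xi+\delta\le Z&\ \Longrightarrow\ w_j\le Z+F^\circ+e+Ch\delta.\end{aligned} \tag{15}$$

It remains to prove (H1) and (H2) at an index $j$, assuming all three statements before $j$.

**Step 4 (distant phases).** At an earlier index $i$, (13) and Lemma 1(a) show that $\sigma_m\ge-o(1)$ wherever $\rho_m>h^2$. The scores are bounded, so $\sum_m\rho_m\sigma_m\ge-o(1)$ everywhere. Jensen's inequality gives

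$$\Gamma^i\le\Big(\sum_m\rho_me^{\eta\sigma_m}\Big)^{-1}\le e^{o(1)\eta}.$$

At distance at least $\varrho/4$ from $E_m(t_i)$, we have $\sigma_m\le-1+o(1)$. There, $\rho_m^{i+1}\le\max\{r,e^{-\eta/2}\rho_m^i\}$.

Interfaces move at bounded speed. A point covered by (H1) at time $t_j$ has therefore kept distance $\varrho/4$ either since time zero or for a fixed positive time. In the first case its weight is $r$. In the second it is at most $\max\{r,e^{-c\eta/\Delta t}\}\le h^2$. This proves (H1).

It follows that $\rho_k+\rho_l\ge1-Kh^2$ in the tube through index $j$. In (2), distinguish whether $\rho_l^{i+1}$, or $\rho_k^{i+1}$, equals the floor. With $I_i=(\theta_{i+1}-\theta_i)w_i/h$, this gives, for $i<j$,

$$\min\{U^i+I_i,\ \tfrac12-h\}\le U^{i+1}\le\max\{U^i+I_i,\ -\tfrac12+h\}. \tag{16}$$

**Step 5 (the accumulated field).** Write $\theta=\theta_j$ and $\delta=\delta(\theta)$. Fix $x$ with $|\phi(x,\theta)|\le\varrho$, and put $p=F^\circ(x,\theta)$. For bounded $y\in[0,\theta/h]$, define

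$$Y(y)=\Xi(x,\theta-hy)-\Xi(x,\theta)+F^\circ(x,\theta-hy)+e(\theta-hy).$$

By (11),

$$Y(y)=p-p^2y+Y_1(y)+O(h\ell^2),$$

where $Y_1=O(\sqrt h\,\ell)$ is the integrand of (12). That identity implies $|\int_0^SY_1|\le C\sqrt h\,\ell\,|pS-1|$. Young's inequality then gives

$$\int_0^{1/p}Y=\tfrac12+O(h\ell^2),\qquad \int_0^SY\le\tfrac12-\tfrac14(pS-1)^2+Ch\ell^2, \tag{17}$$

whenever the upper limits lie in the range of $y$.

Let $w(y)=w_i(x)$ when $\theta-hy\in[\theta_i,\theta_{i+1})$. Within a step, $e$ is constant, while $\Xi$, $F^\circ$ and $\delta(\cdot)$ change by $O(h)$. Apply (15), using $\delta-\delta(\theta-hy)\ge Lh\delta y/2$:

$$\begin{aligned}\Xi(x,\theta)\ge\delta&\ \Longrightarrow\ w(y)\ge Y(y)+h\delta(Ly/2-C),\\ \Xi(x,\theta)\le-\delta&\ \Longrightarrow\ w(y)\le Y(y)-h\delta(Ly/2-C).\end{aligned} \tag{18}$$

**Step 6 (behind the front).** Suppose $\Xi(x,\theta)\ge\delta$. Then $w(y)\ge-o(1)$ for $y\le1/p$.

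If $\theta<h/p$, then $\phi(x,0)\ge h(\delta-C)>h^2$. So $U^0(x)\ge\frac12-h$, and (16) gives $U^j(x)\ge\frac12-o(1)$.

Otherwise, iterate (16) over the window $y\le1/p$, starting from $U\ge-\frac12$. Rounding the window to whole steps costs $O(h)$. By (17) and (18), for large $L$,

$$U^j(x)\ge\min\{(cL-C)h\delta,\ \tfrac12-o(1)\}\ge h\ell^2.$$

**Step 7 (ahead of the front).** Suppose $\Xi(x,\theta)\le-\delta$, and put $y_1=(p+2)/p^2$. We claim that $U(x)\le-\frac12+h$ at some grid time $\theta-hS$ with $0\le S\le y_1+1$.

If $\theta<h(y_1+1)$, this holds at time zero, because $\phi(x,0)<-h^2$. Otherwise $w\le-\frac32$ on $[y_1,y_1+1]$. The resulting decrement exceeds the whole range of $U$, so the claim follows from (16).

Take the latest such time. After it, the second entry of the maximum in (16) is never the active bound, and therefore

$$U^j(x)\le-\tfrac12+h+\int_0^Sw\le-\tfrac14(pS-1)^2+h\delta\big(C-LS^2/4\big).$$

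If $S\le1/(2p)$, the right side is at most $-\frac1{16}+o(1)$. Otherwise it is at most $-h\ell^2$ for large $L$. This proves (H2) and closes the induction. ∎

## D Escape and Lock

*Proof of Corollary 1.* **Step 1 (with the floor).** Exchange the phases if necessary so that $F(y_0)>0$ at some initial boundary point. Consider any limit in Theorem 1. Lower semicontinuity of the perimeter and $\operatorname{RC}(E(t))\le R(t)\le R(0)$ imply $R(t)\to R(0)$ as $t\downarrow0$. This convergence is uniform over all limits, because the Hölder constant in Theorem 1 is uniform.

Choose a smooth function $V_0<\omega W(F)$ on $\partial E_1(0)$ with $V_0(y_0)>0$. Let $G(t)$ be the closed set bounded by the normal graph of height $tV_0-\epsilon$. For small $t_*>0$ and $0<\epsilon<t_*V_0(y_0)$, its velocity is strictly less than $\omega W(-H+f_*)$ on $[0,t_*]$. Also $G(0)\times\{0\}\subset O_1$.

Suppose $G(t)\times\{t\}$ first meets the complement of $O_1$ at $(x_0,t_0)$. If $x_0\in\partial G(t_0)$, the signed distance to $\partial G(t)$ violates Definition 1. If $x_0$ is an interior point, so does any sufficiently fast receding hypersurface through $x_0$. Hence $G(t_*)\subset E_1(t_*)$ up to a null set.

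The set $G(t_*)\setminus E_1(0)$ has positive measure and does not depend on the subsequence. Part 1 follows from $L^1$ convergence and (3).

**Step 2 (without the floor).** Lemma 2 still applies, and

$$u^{j+1}=u^j+\eta a_j\big(\mathcal Dv^j+O(\sqrt h)\big).$$

Choose $b=C\sqrt h$ so that the heat mass outside $B(x,b)$ is at most $1/8$. Put $u_*=\log(1/\alpha-1)$. If $u^j\ge u_*$ on $B(x,b)$, then $u(x)$ gains at least $\eta$ at step $j$. At any step, it loses at most $2\bar a\eta$.

Let $A_m$ be the set of points of $E_1(0)$ at distance greater than $(m+1)b$ from its boundary. Put $T_m=(1+1/(2\bar a))^m$. We claim that $u^j\ge u_*$ on $A_m$ for all $j<T_m$.

The claim holds for $m=0$. If it holds for $m$, each point of $A_{m+1}$ gains at least $\eta$ in each of the first $\lceil T_m\rceil$ steps. Losing that gain takes at least $\lceil T_m\rceil/(2\bar a)$ further steps, which proves the claim for $m+1$. The same argument applies to $E_2(0)$, and part 2 follows. ∎
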